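# An inverse-free stability proof for fuzzy systems with local recursive least squares learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Shen bounded the long-run average squared prediction error of their self-adaptive fuzzy learning (SAFL) system. This paper gives a simpler proof of that bound in the setting of their analysis: prediction and updating use the same rule weights, the approximation errors of the rules are bounded, and the normalising factors of the recursive least squares updates stay away from zero. One completion of a square shows that a quadratic polynomial built from the stored parameters remains nonnegative, and its constant term yields the bound. No matrix is inverted, and no property of least squares estimators is assumed. The same argument covers rule removal and finitely many rule additions. For bounded inputs and finitely many rules, it also gives the optimal constant.

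*Keywords:* Evolving fuzzy system; Recursive least squares; Streaming data; Stability

## 1. Introduction

Evolving fuzzy systems (EFSs) predict a data stream by blending local linear models, which are created and discarded as samples arrive. Each local model is commonly trained by the fuzzily weighted recursive least squares (RLS) algorithm [1]. For the SAFL system, Gu and Shen [6] adapted the analysis of Rong et al. [10] to this local form of learning. Their main theorem bounds the long-run average squared prediction error by a multiple of the squared approximation error. Their second theorem retains the bound when a rule is added or removed.

The difficulty lies in an inequality for a single RLS estimator, which is well known and has several proofs. The proof in [6] follows a Lyapunov function, namely the parameter error weighted by the inverse covariance matrix. Related worst-case bounds appear in [7,12]. Another proof follows the minimum of the regularised least squares cost [2,11]. Zhdanov and Vovk [14] and Zhdanov and Kalnishkan [13] obtain the inequality, in the form of an exact identity, from Gaussian likelihoods. To apply any of these arguments to the recursion that SAFL executes, one must first invert that recursion or identify the batch problem that it solves.

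This step is unnecessary. The proof below uses a polynomial whose coefficients are the covariance matrix itself, the parameter error, and the slack in the desired inequality. The updates can be substituted into it directly, and their three contributions form a perfect square.

The idea draws on convex duality, since the polynomial is a dual form of the usual Lyapunov function. Conjugate potentials are established tools in online learning [9] and estimation [3]. The change of variable in the induction has the form of the adjoint recursion of the modified Bryson–Frazier smoother [4,5]. Neither this duality nor the single-estimator inequality is claimed as new.

The contributions are:

1. A self-contained proof of both stability theorems of [6], in the same model, with no stronger assumptions and no larger constants. It needs only one of the four auxiliary facts used by the Lyapunov proof.
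2. An explicit condition under which infinitely many rule additions are harmless, and the optimal constant for bounded inputs and finitely many rules.

Section 2 specifies the model and assumptions, and Section 3 contains the proofs. Section 4 compares the argument with earlier ones and discusses its scope. Section 5 concludes.

## 2. Problem Statement

Fix a stream $(x_k,y_k)\in\mathbb{R}^L\times\mathbb{R}$, $k\ge1$, and write $\bar x_k=[1,x_k^T]^T$. Rules are numbered in order of creation, and $N_k$ is the number created up to and including time $k$. Rule $\mathrm R_n$ starts with an arbitrary consequent vector $a_{n,0}$ and the covariance matrix $\Theta_{n,0}=\Omega_0I$, where $\Omega_0>0$.

The normalised firing strengths satisfy

$$\lambda_{n,k}\ge0,\qquad \sum_{n=1}^{N_k}\lambda_{n,k}=1. \tag{1}$$

Nothing else about them is needed. The system output and the prediction errors are

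$$\hat y_k=\sum_n\lambda_{n,k}\bar x_k^Ta_{n,k-1},\qquad e_{n,k}=y_k-\bar x_k^Ta_{n,k-1},\qquad e_k=y_k-\hat y_k=\sum_n\lambda_{n,k}e_{n,k}. \tag{2}$$

With $\beta_{n,k}=1/(1+\lambda_{n,k}\bar x_k^T\Theta_{n,k-1}\bar x_k)$, the updates [6, Eqns. (21), (22)] read

$$\Theta_{n,k}=\Theta_{n,k-1}-\lambda_{n,k}\beta_{n,k}\Theta_{n,k-1}\bar x_k\bar x_k^T\Theta_{n,k-1}, \tag{3}$$

$$a_{n,k}=a_{n,k-1}+\lambda_{n,k}e_{n,k}\Theta_{n,k}\bar x_k. \tag{4}$$

As in the stability analysis of [6], the same weights appear in Eqns. (2)–(4). A rule that is not activated, not yet created or already removed has weight zero. Such a rule is left unchanged by the updates, so Eqns. (3) and (4) hold for every rule at every time. Further notation is collected in Table 1.

**Table 1.** Notation for the stability analysis.

| Notation | Definition |
|---|---|
| $\alpha_n$ | Reference consequent vector of $\mathrm R_n$ |
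| $\varepsilon_{n,k}$ | Approximation error $y_k-\bar x_k^T\alpha_n$ |
| $d_n$ | Initialisation cost $\lVert\alpha_n-a_{n,0}\rVert^2/\Omega_0$ |
| $D_k$ | Total initialisation cost $\sum_{n\le N_k}d_n$ |
| $b_k$ | Smallest normalising factor at time $k$, $\min_{n\le N_k}\beta_{n,k}$ |
| $\beta^*$ | $\liminf_{k\to\infty}b_k$ |

**Assumption 1.** There are vectors $\alpha_n$ and a constant $\tau_0\ge0$ such that $\sum_n\lambda_{n,k}\varepsilon_{n,k}^2\le\tau_0^2$ for all $k$.

**Assumption 2.** $\beta^*>0$.

Assumption 1 follows from the rule-wise bound $|\varepsilon_{n,k}|\le\tau_0$ used in [6, Eqn. (27)]. Assumption 2 is implicit in [6, Eqn. (42)], where the bound is $\tau_0^2$ divided by the infimum of the $\beta_{n,k}$. That infimum is at most $\beta^*$.

## 3. Stability analysis

The next two theorems correspond to Theorems 1 and 2 of [6]. Upper limits are used so that convergence of the averages need not be assumed.

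**Theorem 1.** *For the system (1)–(4), Assumption 1 implies that, for every $k$,*

$$\sum_{j=1}^kb_je_j^2\le D_k+k\tau_0^2. \tag{5}$$

*If Assumption 2 also holds and the rule base is fixed, then*

$$\limsup_{k\to\infty}\frac1k\sum_{j=1}^ke_j^2\le E_0:=\frac{\tau_0^2}{\beta^*}. \tag{6}$$

**Proof.** Fix a rule $\mathrm R_n$. For $u\in\mathbb R^{L+1}$, define

$$F_k(u)=u^T\Theta_{n,k}u+2u^T(\alpha_n-a_{n,k})+d_n+\sum_{j=1}^k\lambda_{n,j}\big(\varepsilon_{n,j}^2-\beta_{n,j}e_{n,j}^2\big).$$

It is shown by induction that $F_k(u)\ge0$ for all $u$. Initially, $F_0(u)=\lVert\Omega_0u+\alpha_n-a_{n,0}\rVert^2/\Omega_0\ge0$.

Suppose that $F_{k-1}\ge0$. Write $\Theta=\Theta_{n,k-1}$ and $x=\bar x_k$, and drop the subscripts $n,k$ from $\lambda,\beta,e,\varepsilon$. The matrix $\Theta$ is symmetric by Eqn. (3), and it is positive semidefinite because $F_{k-1}\ge0$. Hence $\beta$ is well defined and lies in $(0,1]$. Eqn. (3) also gives

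$$\Theta_{n,k}x=(1-\lambda\beta x^T\Theta x)\Theta x=\beta\Theta x. \tag{7}$$

Put $h=x^T\Theta u$. By Eqns. (3), (4) and (7), the quadratic, linear and constant terms of $F$ change by $-\lambda\beta h^2$, $-2\lambda\beta he$ and $\lambda\varepsilon^2-\lambda\beta e^2$, respectively. Thus

$$F_k(u)=F_{k-1}(u)+\lambda\varepsilon^2-\lambda\beta(h+e)^2. \tag{8}$$

Since $x^T(\alpha_n-a_{n,k-1})=e-\varepsilon$ and $1+\lambda x^T\Theta x=1/\beta$, every real $s$ satisfies

$$F_{k-1}(u-\lambda sx)+\lambda(\varepsilon-s)^2=F_{k-1}(u)+\lambda\varepsilon^2-2\lambda s(h+e)+\lambda s^2/\beta. \tag{9}$$

The left side is nonnegative. At $s=\beta(h+e)$, the right side equals $F_k(u)$ by Eqn. (8). This completes the induction.

The statement $F_k(0)\ge0$ reads

$$\sum_{j=1}^k\lambda_{n,j}\beta_{n,j}e_{n,j}^2\le d_n+\sum_{j=1}^k\lambda_{n,j}\varepsilon_{n,j}^2. \tag{10}$$

By Eqns. (1) and (2) and convexity of the square, $b_je_j^2\le\sum_n\lambda_{n,j}\beta_{n,j}e_{n,j}^2$. Summing inequality (10) over $n\le N_k$ and applying Assumption 1 gives (5).

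Finally, let $0<b<\beta^*$. Then $b_j\ge b$ for all but finitely many $j$, so (5) gives $b\sum_{j\le k}e_j^2\le k\tau_0^2+D_k+O(1)$. For a fixed rule base, $D_k/k\to0$. Dividing by $bk$, letting $k\to\infty$ and then $b\uparrow\beta^*$ proves (6). ∎

**Remark 1.** The convexity step also repairs [6, Eqn. (41)]. That chain passes through $\sum_n\lambda_n^2e_n^2\ge(\sum_n\lambda_ne_n)^2$, which fails for $\lambda_1=\lambda_2=1/2$ and $e_1=e_2=1$. The inequality between its two ends is correct.

**Theorem 2.** *For the system (1)–(4) under Assumptions 1 and 2, inequality (6) remains valid when rules are added and removed, provided that $D_k=o(k)$. In particular, it is valid after finitely many additions and any removals.*

**Proof.** Inequality (5) was proved for an arbitrary evolving rule base. The passage from (5) to (6) used the fixed rule base only through $D_k/k\to0$. With finitely many additions, $D_k$ is eventually constant. ∎

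**Remark 2.** A removed rule has $\beta_{n,k}=1$ from then on. After finitely many changes, $\beta^*$ is therefore at least the infimum of $\beta_{n,k}$ over the surviving rules. Theorem 2 thus recovers the constants in both [6, Eqn. (44)] and [6, Eqn. (45)].

This completes the proof of the results of [6]. For bounded inputs, the constant can be evaluated. The corresponding facts for a single unweighted estimator are known [8,13,14].

**Corollary 1.** *For the system (1)–(4), if $\lVert\bar x_k\rVert\le B$ for all $k$, then Assumption 2 holds. If, in addition, Assumption 1 holds and only finitely many rules are created, then (6) holds with $E_0=\tau_0^2$. No smaller constant is valid for all such streams.*

**Proof.** The positive semidefinite matrices $\Theta_{n,k}$ decrease from $\Omega_0I$, so $\beta_{n,k}\ge1/(1+\Omega_0B^2)$. Taking traces in Eqn. (3) and summing gives

$$\sum_{k\ge1}\lambda_{n,k}\beta_{n,k}\lVert\Theta_{n,k-1}\bar x_k\rVert^2\le(L+1)\Omega_0.$$

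It follows that

$$(\lambda_{n,k}\bar x_k^T\Theta_{n,k-1}\bar x_k)^2\le B^2\lambda_{n,k}\lVert\Theta_{n,k-1}\bar x_k\rVert^2\to0.$$

Hence $\beta_{n,k}\to1$ for each $n$. With finitely many rules, $\beta^*=1$ and Theorem 2 applies.

For optimality, let $y_k=\tau_0$ when $\hat y_k\le0$, and $y_k=-\tau_0$ otherwise. Assumption 1 holds with $\alpha_n=0$, while $|e_k|\ge\tau_0$ for every $k$. ∎

## 4. Comparison and discussions

### 4.1. Proof comparison

Any proof of inequality (10) gives the theorems through the last two paragraphs of the proof of Theorem 1. The comparison therefore concerns (10). Table 2 lists what each route must establish, starting from Eqns. (3) and (4), before its final calculation.

**Table 2.** Auxiliary facts needed to prove inequality (10).

| Route | Auxiliary facts |
|---|---|
| Lyapunov function [6] | Positive definiteness of $\Theta_{n,k}$; matrix inversion lemma; Eqn. (7); formula for the error after the update |
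| Minimum cost [2,11] | Positive definiteness; matrix inversion lemma; identification of $a_{n,k}$ as the batch minimiser; formula for the error after the update |
| Gaussian likelihood [13,14] | Identification with ridge regression; Gaussian predictive distribution; Gaussian marginal likelihood; a determinant identity |
| Section 3 | Eqn. (7) |

The first two routes are the shortest earlier ones known to the author. The present proof removes their preparatory steps, and its final calculation consists only of the scalar expansions (8) and (9). Positivity of the covariance matrix needs no separate induction, because it is contained in $F_k\ge0$.

**Remark 3.** The link with the Lyapunov function $T_{n,k}=(\alpha_n-a_{n,k})^T\Theta_{n,k}^{-1}(\alpha_n-a_{n,k})$ of [6] is

$$\min_uF_k(u)=F_k(0)-T_{n,k}.$$

Performing this minimisation is what introduces the inverse. Only the sign of the minimum is needed, so $u$ can be left free.

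### 4.2. Scope of the results

**Remark 4.** In [6], the rule-wise error bound is inferred from a weighted bound $\sum_n\lambda_{n,k}|\varepsilon_{n,k}|\le\tau$. The inference is valid if this is assumed for all weights satisfying Eqn. (1). If it is assumed only for the weights actually used, SAFL still satisfies Assumption 1 with a larger constant, provided that it has at most $N$ rules and its selection threshold satisfies $\gamma_0<1$.

Indeed, SAFL selects rules in decreasing order of firing strength until their share of the total exceeds $\gamma_0$. The last selected rule and the unselected rules together hold a share of at least $1-\gamma_0$, and the former is the strongest among them. Every nonzero weight is therefore at least $(1-\gamma_0)/N$, which gives

$$\sum_n\lambda_{n,k}\varepsilon_{n,k}^2\le\frac{N}{1-\gamma_0}\sum_n(\lambda_{n,k}\varepsilon_{n,k})^2\le\frac{N\tau^2}{1-\gamma_0}.$$

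**Remark 5.** The implemented SAFL algorithm may recompute firing strengths between prediction and updating. Neither the analysis in [6] nor the model (1)–(4) distinguishes the two sets of weights. Suppose that prediction uses convex weights $w_{n,k}$, with $w_{n,k}\le\kappa\lambda_{n,k}$ for all $n$ and all but finitely many $k$. The convexity step then gives (6) with $\kappa E_0$ in place of $E_0$. No claim is made for unrelated weights.

**Remark 6.** The wording of Theorem 1 in [6] mentions convergence of $e_k$ to a neighbourhood of zero. What is established there is the average bound, and a pointwise bound does not follow from the assumptions.

To see this, take one rule, $L=1$, $\alpha_1=a_{1,0}=0$ and $\tau_0>0$, and supply the samples in opposite pairs $\pm(x,y)$. The standard formula [11]

$$a_{1,k}=\Big(\Omega_0^{-1}I+\sum_{j\le k}\bar x_j\bar x_j^T\Big)^{-1}\sum_{j\le k}\bar x_jy_j,$$

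used only in this remark, shows that after each pair the intercept is zero and the slope is $\sum x_jy_j/(\Omega_0^{-1}+\sum x_j^2)$. Repeating the pair $\pm(1/m,\tau_0)$ eventually raises the slope above $m\tau_0/2$. The pair $\pm(1,0)$ then causes an error larger than $m\tau_0/2$ in magnitude. Doing this for $m=1,2,\dots$ gives bounded inputs and satisfies both assumptions, yet $\sup_k|e_k|=\infty$.

## 5. Conclusion

Under Assumptions 1 and 2, and with common weights for prediction and updating, the stability bound for SAFL follows from the nonnegativity of one quadratic polynomial per rule. The proof requires one completion of a square and one use of convexity. Rule selection, addition and removal are all represented by zero weights, and each new rule contributes only its initialisation cost.

Two questions are left for future work. The first is to find conditions on the stream under which the rule creation mechanism of SAFL ensures $D_k=o(k)$. The second is to treat recomputed firing strengths without the comparison condition of Remark 5.
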